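# Noise contrast is complete: The computational complexity of estimating unnormalized models

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation learns an unnormalized model by telling data from noise. We show that this principle is computationally complete, and we use it to determine how hard the estimation problem is. Any test that separates hashed data from uniform noise can be converted, by logistic regression, into a normalized model. From this we derive that four tasks are equivalent for polynomial-size circuits: matching the likelihood of the best small unnormalized model on arbitrary data, discriminating data from uniform noise, dominating each unnormalized model by a small autoregressive one, and refuting random instances that a first-moment bound shows to be unsolvable. Ising models are complete for these tasks, even if an almost linear error is allowed. When hidden variables are maximized over, the tasks are feasible if and only if NP/poly is easy on average without errors. When they are summed over, feasibility follows from that condition and implies that NP/poly is easy on average with errors.

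## 1 Introduction

The partition function of an unnormalized model is NP-hard to approximate. An estimator also has data, however, so this does not tell us how hard estimation is. Gutmann and Hyvärinen (2010) proposed to obtain the model, normalization included, by discriminating the data from artificial noise. We ask whether discrimination always suffices, and what computational power it requires.

**The estimation problem.** We observe independent samples of $x\in\{0,1\}^n$ from an arbitrary distribution $p_d$. A *model of size $s$* is a Boolean circuit with at most $s$ inputs, gates and outputs in total. It computes an integer $0\le w(x,z)<2^s$, not identically zero, where $z$ is a possibly empty string of hidden bits. We consider *sum models* and *max models*,

$$p_m^0(x)=\sum_z w(x,z)\qquad\text{or}\qquad p_m^0(x)=\max_z w(x,z),\tag{1}$$

which correspond to the two usual ways of eliminating hidden variables (LeCun et al., 2006). In both cases $p_m=p_m^0/Z$ with $Z=\sum_x p^0_m(x)$. On the support, $0\le-\ln p_m\le 2s$.

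The estimate must be normalized, but it need not belong to the model family. We ask for an *autoregressive model* $q$: a circuit that gives each conditional probability $q(x_i=1\mid x_{<i})$ as a binary fraction strictly between 0 and 1. Such a model can be evaluated and sampled exactly. Writing $L(q)=-\mathrm E_{p_d}\ln q(x)$, the goal is

$$\mathrm E\,L(q)\le \min_{p_m\text{ of size }s}L(p_m)+\varepsilon .\tag{2}$$

Polynomially many observations suffice for (2) if computation is free.

Known hardness results are of two kinds. NP-hardness has been shown for particular routes to an estimate: evaluating the likelihood (Pabbaraju et al., 2023), working from sufficient statistics (Bresler et al., 2014; Montanari, 2015), or reproducing all conditional probabilities of the model (Lin et al., 2021). Hardness for general learners has been derived from cryptographic assumptions (Kearns et al., 1994; De et al., 2015; Risteski & Vuong, 2026).

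In the other direction, Hirahara and Nanashima (2025) proved that distributions with small samplers are learnable if NP is easy on average. Unnormalized models are not known to have small samplers. Under the same hypothesis, Hirahara (2021) showed that the members of a uniformly specified NP set have nearly optimal descriptions, which is a precursor of our pointwise bound. To our knowledge, no complexity condition was known to be both necessary and sufficient for estimating unnormalized models.

Section 2 turns a test against noise into an estimator, with no assumption on the data. Section 3 derives the necessary and sufficient conditions, and Section 4 concludes. The proofs are in the appendix. Throughout, $1/\varepsilon$ and $1/\gamma$ are integers greater than one.

## 2 Estimation from a test against noise

### 2.1 Definition of the estimator

Fix a batch size $k$ and a *pattern* $\ell\in\{0,\dots,k\}^n$. Let $X$ be a $k\times n$ matrix whose rows are independent observations, and let $A$ be a uniformly random binary $k\times k$ matrix. In column $i$ of $AX\bmod 2$, keep the top $\ell_i$ entries and overwrite the others with fair coins. Call the result $Y$. The pair $(A,Y)$ is a *sketch* of the data, and its *rate* is

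$$\rho(\ell)=\frac{\ln2}{k}\sum_i\ell_i .$$

The contrastive noise is a uniformly random pair of matrices of the same shapes.

A *test* is a randomized algorithm $h(\ell,u)\in\{0,1\}$, which may draw observations of its own. Its advantage $\mathrm{adv}(\ell)$ is its probability of accepting a sketch minus its probability of accepting noise. Its *threshold* at level $\gamma$ is

$$\rho^\star=\max\{\rho(\ell):\mathrm{adv}(\ell)<\gamma\}.\tag{3}$$

The set in (3) contains $\ell=0$.

The estimator maintains functions $f_i$, initially zero, and sets $q(x_i=1\mid x_{<i})=r(f_i(x_{<i}))$, where $r$ is the logistic function. Let $H_i$ be the entropy of this Bernoulli distribution, averaged over data prefixes. Put

$$\delta=\frac{\varepsilon}{16n},\qquad R=\frac{4kn}{\gamma},\qquad \eta=\frac{\varepsilon}{2nR^2}.$$

The following steps are repeated $\lceil\eta^{-1}\ln(8n/\varepsilon)\rceil$ times, always with fresh observations.

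1. Estimate each $H_i$ to within $\delta$ by $\hat H_i\in[0,\ln2]$. Set $\ell_i=\max\{0,\lfloor k(\hat H_i-2\delta)/\ln2\rfloor\}$.
2. Estimate $\mathrm{adv}(\ell)$ to within $\gamma/4$. If the estimate is below $3\gamma/4$, set all $g_i=0$. Otherwise draw features $g_i$ as described below.
3. Replace each $f_i$ by $(1-\eta)f_i+\eta Rg_i$.

Sample sizes are chosen so that all estimates of a round are accurate, except with probability $\varepsilon/(4n(R+1))$. At the end, the conditional probabilities are rounded to binary fractions.

To draw $g_i$, choose $X$, $A$, a uniform row index $j$, the overwriting coins, and all coins and observations used by $h$. In each row $j'>j$, replace entry $i$ by a draw from $q(\cdot\mid X_{j',<i})$. Freeze all these choices. For a prefix $v$ and a bit $b$, write $(v,b)$ into the first $i$ positions of row $j$, and form the sketch with the truncated pattern $(\ell_1,\dots,\ell_i,0,\dots,0)$. Let $t(v,b)$ be the output of $h(\ell,\cdot)$ on this sketch. Then

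$$g_i(v)=t(v,1)-t(v,0).\tag{4}$$

### 2.2 Connection to supervised learning

The procedure is logistic regression, fitted by the method of Frank and Wolfe (1956). Its features measure how the verdict of the test changes when one bit of one observation is flipped. A feature contains two copies of the test and no copy of the current model. The model therefore grows only linearly with the number of rounds.

Gutmann and Hyvärinen (2010) cautioned that an easy classification problem may reveal little about the data. In high dimension, a fixed noise distribution can indeed be exponentially inefficient (Lee et al., 2023). One remedy is to interpolate between noise and data (Rhodes et al., 2020). Here the noise stays uniform, and the data is hashed down to the rate that the current model predicts. If the test still succeeds, it has detected structure that the model lacks.

Hashing column by column comes from the pseudorandom generators of Haitner et al. (2010) and Vadhan and Zheng (2012). The relation between log-loss and pseudoentropy is due to the latter authors; see also Hu and Vadhan (2025). The next theorem adapts their argument to estimation.

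### 2.3 Properties of the estimator

**Theorem 1 (Likelihood from discrimination).** *Let $k\ge4096\,n^2\varepsilon^{-2}\ln(8n/\gamma)$. For every $p_d$ and every test $h$, the estimator returns an autoregressive model with*

$$\mathrm E\,L(q)\le\rho^\star+\varepsilon .$$

*Its running time is polynomial in $k$, $1/\gamma$ and the running time of $h$.*

The test need not be calibrated or close to optimal. An inverse polynomial advantage is enough, and only the rate above which it is obtained affects the accuracy.

## 3 The complexity of estimation

We call an algorithm *efficient* if it runs in randomized polynomial time with polynomially long advice. The advice may depend on the size and accuracy parameters, but not on the model or the data. This is the usual convention of polynomial-size circuits. Each occurrence of "poly" denotes a polynomial that does not depend on the model.

### 3.1 Four equivalent problems

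If $w$ takes only the values 0 and 1, we call $z$ a *witness* for $x$ when $w(x,z)=1$. Such a model is *sparse* if $Z\le2^{n-1}$. For a max model, this says that a uniform $x$ has a witness with probability at most $1/2$. For a sum model, it says that the expected number of witnesses is at most $1/2$. This is the first-moment bound of probabilistic combinatorics.

**Theorem 2 (Equivalence).** *Fix one type of model, sum or max. The following statements are equivalent.*

*(A) Estimation. An efficient algorithm achieves (2) for every $p_d$, in time $\mathrm{poly}(s/\varepsilon)$.*

*(B) Discrimination. An efficient algorithm, given $s$ and samples from $p_d$, accepts with probability at least $2/3$ if $p_d$ is concentrated on the support of some sparse model of size $s$, and with probability at most $1/3$ if $p_d$ is uniform.*

*(C) Normalization. For every model of size $s$ and every $\varepsilon$, there is an autoregressive model $q$ of size $\mathrm{poly}(s/\varepsilon)$ with $q(x)\ge(1-\varepsilon)p_m(x)$ for all $x$.*

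*(D) Refutation. For every sparse model of size $s$, some circuit of size $\mathrm{poly}(s)$ accepts the whole support and rejects at least a $1/\mathrm{poly}(s)$ fraction of $\{0,1\}^n$.*

*Statements (A) and (B) are also equivalent for algorithms without advice.*

Statement (D) involves no data. It allows a different circuit for each model, and that circuit may fail to reject almost all noise. Yet it yields a single estimator that competes with all models on all data. Likewise, the mere existence of the autoregressive models in (C) implies that equally good models, in the sense of (2), can be learned. Equivalences between learning and refutation are known for classification (Vadhan, 2017; Kothari & Livni, 2018).

As an example, a random 3-SAT formula with $v$ variables and $6v$ clauses has $2^v(7/8)^{6v}<0.9^v$ satisfying assignments on average. The proof shows that (A) would give small circuits which refute all but an exponentially small fraction of these formulas. This contradicts the circuit form of Feige's (2002) hypothesis. Conversely, if estimation of sum models is hard, then some first-moment refutation problem is hard.

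### 3.2 Ising models and Boltzmann machines

By an *Ising model* on $N$ bits we mean a distribution proportional to $2^{Q}$, where $Q$ is a quadratic polynomial with integer coefficients of absolute value at most $N$. A *Boltzmann machine* is its marginal on a subset of the bits. Both are sum models of size $\mathrm{poly}(N)$.

**Theorem 3 (Completeness of pairwise models).** *Fix $0<\alpha<1$. For sum models, (A)–(D) are equivalent to each of the following.*

*(E) For every $p_d$, an efficient estimator returns an autoregressive model whose expected loss exceeds that of the best Ising model by at most $O(n^{1-\alpha})$.*

*(F) Every Ising model has an autoregressive model of size $\mathrm{poly}(n)$ with $q\ge e^{-O(n^{1-\alpha})}p_m$.*

*(G) For every $p_d$, an efficient estimator returns a circuit computing a positive function $q$ with $\sum_xq(x)\le1$, whose expected loss exceeds that of the best Boltzmann machine on $N$ bits by at most $O(N^{1-\alpha})$.*

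The uniform distribution has excess loss at most $n\ln2$. The theorem is therefore a dichotomy. Either all sum models can be matched to any accuracy, or no efficient estimator improves on the trivial bound by a power of $n$, even for Ising models. Statements (E) and (F) refer to the given order of the variables. Statement (G) asks only for normalization, with no order and no sampler.

### 3.3 Connection to average-case complexity

Consider any circuit $w(x,z)\in\{0,1\}$ of size $s$, and the question whether a uniformly random $x$ has a witness. We say that NP/poly is *easy on average with errors* if there is always a circuit of size $\mathrm{poly}(s/\varepsilon)$ that answers correctly on all but an $\varepsilon$ fraction of the inputs. It is *easy on average without errors* if the circuit abstains on the exceptional inputs and is never wrong. These are the two standard notions (Bogdanov & Trevisan, 2006), with circuits allowed for both verifier and solver.

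**Theorem 4 (Estimation and average-case complexity).**

*(a) For max models, (A)–(D) hold if and only if NP/poly is easy on average without errors.*

*(b) For sum models, (A)–(G) hold if NP/poly is easy on average without errors, and they imply that it is easy on average with errors.*

Estimation is a worst-case problem, since both the model and the data distribution are arbitrary. Part (a) identifies it exactly with an average-case problem. By part (b), a crude estimator for Ising models would solve every NP problem on random inputs. The lower bound needs no cryptographic assumption.

The difficulty in (b) is that a sum model weights each instance by its number of witnesses. Rare instances with very many witnesses can then carry all the mass. We avoid this with a batch of correlated instances whose log-counts have nearly the typical sum for *every* value of a short seed.

### 3.4 The normalization constant and the choice of noise

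Suppose the equivalent statements hold for sum models. Then two aims of noise-contrastive estimation can be met for every model without hidden variables.

First, the normalization constant can be estimated efficiently from data that follows the model. We have

$$\mathrm E_{p_m}\ln\big(p^0_m(x)/q(x)\big)=\ln Z+\mathrm{KL}(p_m\|q).$$

Statement (A) makes the last term small with high probability. The variable on the left is polynomially bounded, so a sample average gives $\ln Z$ to within $\varepsilon$.

Second, good noise exists. Suppose the true member $p_d$ of a regular parametric family has size $s$, and take the model $q$ of (C) as noise. Then $P=q/(p_d+q)\ge(1-\varepsilon)/(2-\varepsilon)$. By Theorem 3 of Gutmann and Hyvärinen (2010), the asymptotic covariance of their estimator is at most $(\mathrm E[P\psi\psi^T])^{-1}$, where $\psi=(\nabla\ln p_m^0,1)$. For the model parameters this is at most $(2-\varepsilon)/(1-\varepsilon)$ times the Cramér–Rao bound. It nearly matches the factor two that they obtain when the noise equals the data distribution.

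## 4 Conclusion

Discrimination from uniform noise is a complete method for estimating unnormalized models: it can be done efficiently exactly when estimation can. For sum models and Ising models, the power needed is that of refuting random instances by first moments. For max models, it is that of solving NP/poly on average without errors. In particular, proving (A) to be NP-hard would derive average-case hardness from worst-case hardness, a form of the question raised by Impagliazzo (1995).

The polynomials in our reductions are large, and we do not propose the estimator for practical use. The lower bounds concern estimators that tolerate misspecification; for data guaranteed to follow the model we obtain only the upper bound. We do not know whether the two implications of Theorem 4(b) can be reversed, or whether NP/poly can be replaced by NP in the sufficient condition.

## Appendix: Proofs

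### A.1 Proof of Theorem 1

Fix a round. Write $f_i$ and $g_i$ for their values at $x_{<i}$, and put

$$H=\sum_iH_i,\qquad c=\sum_i\mathrm E_{p_d}\big[(x_i-r(f_i))\,g_i\big].$$

**The features correlate with the residuals.** Suppose that the estimates are accurate and that features are drawn, so $\mathrm{adv}(\ell)\ge\gamma/2$. We show that $\mathrm E\,c\ge n/R$.

For $0\le j\le k$, resample column $i$ of $X$ from $q$ in the rows after $j$, and form the sketch with pattern $(\ell_1,\dots,\ell_i,0,\dots,0)$. Let $a_{i,j}$ be the probability that $h(\ell,\cdot)$ accepts it. Let $a_{0,k}$ be the probability of accepting noise. Then $a_{n,k}-a_{0,k}=\mathrm{adv}(\ell)$.

The experiments for $j$ and $j-1$ differ only in entry $(j,i)$. The function $t$ in (4) does not depend on the original row $j$. Hence

$$a_{i,j}-a_{i,j-1}=\mathrm E\big[(x_i-r(f_i))\,g_i\mid j\big].\tag{5}$$

We claim that

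$$|a_{i,0}-a_{i-1,k}|\le2e^{-k\delta^2/16}\le\gamma/(4n).\tag{6}$$

This is clear if $\ell_i=0$. Otherwise $\ell_i\ln2\le k(H_i-\delta)$. Let $V$ be the fully resampled column, and $\pi$ its law given the earlier columns. Then $-\ln\pi(V)$ is a sum of $k$ independent copies of a variable $W\ge0$ with mean $H_i$ and second moment at most $8/e^2<2$. For $\lambda>0$ we thus have $\mathrm Ee^{-\lambda W}\le e^{-\lambda H_i+\lambda^2}$. Taking $\lambda=\delta/4$ gives

$$\Pr\big[\pi(V)>e^{-k(H_i-\delta/2)}\big]\le e^{-k\delta^2/16}.$$

We use the leftover hash lemma (Håstad et al., 1999) in the following form. Take a measure of mass at most one on $\{0,1\}^k$ with point masses at most $\theta$. Its image under a random linear map to $\{0,1\}^l$ has expected $L^1$ distance at most $(2^l\theta)^{1/2}$ from the uniform measure of equal mass.

Apply this to $\pi$ restricted to the points of mass at most $e^{-k(H_i-\delta/2)}$. The distance is at most $e^{-k\delta/4}$. So the hashed column is within total variation $2e^{-k\delta^2/16}$ of uniform, jointly with $A$ and the earlier columns. This proves (6).

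Summing (5) over $i$, averaging over $j$ and using (6) gives

$$\mathrm E\,c\ge\frac{\gamma/2-\gamma/4}{k}=\frac nR.$$

**The loss decreases.** We have

$$L=\sum_i\mathrm E_{p_d}\big[\ln(1+e^{f_i})-x_if_i\big],\qquad H=\sum_i\mathrm E_{p_d}\big[\ln(1+e^{f_i})-r(f_i)f_i\big].$$

The derivative of $L$ in the direction $Rg-f$ is therefore $H-L-Rc$. Also $|f_i|\le R$ throughout, and the logistic loss has second derivative at most $1/4$. So

$$L_{\rm new}\le(1-\eta)L+\eta\,(H-Rc)+\eta^2nR^2/2 .\tag{7}$$

Suppose the estimates are accurate. If features are drawn, then $\mathrm E(H-Rc)\le n\ln 2-n<0$. If they are not, then $c=0$ and $\mathrm{adv}(\ell)<\gamma$. Since $\ell_i\ln2/k\ge H_i-4\delta$, this gives

$$H\le\rho(\ell)+4n\delta\le\rho^\star+\varepsilon/4.$$

In every case $H-Rc\le n(R+1)$, so inaccurate rounds add at most $\varepsilon/4$ to its expectation. The last term of (7) equals $\eta\varepsilon/4$. Thus

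$$\mathrm E\,L_{\rm new}\le(1-\eta)\,\mathrm E\,L+\eta\,(\rho^\star+3\varepsilon/4).$$

The initial loss is $n\ln2$, so the final expected loss is at most $\rho^\star+7\varepsilon/8$. As $|f_i|\le R$, rounding to polynomially many bits costs at most $\varepsilon/8$. Hoeffding's inequality shows that polynomial sample sizes suffice in steps 1 and 2. ∎

### A.2 Three lemmas

The first lemma covers the likely batches of a model by a set with few witnesses.

**Lemma 1.** *Given a model of size $s$ and $\Lambda\ge0$, let*

$$\Theta=\Big\{(x_1,\dots,x_k)\in(\{0,1\}^n)^k:\ \prod_jp_m(x_j)\ge e^{-k\Lambda}\Big\}.$$

*If $\Theta$ is nonempty, there is a 0/1-valued model of the same type and of size $\mathrm{poly}(k,s)$ whose support contains $\Theta$ and whose partition function is at most $8(kn+2)e^{k\Lambda}$.*

*Proof.* Put $K=Z^ke^{-k\Lambda}$. For a max model, take as witnesses the tuples $(z_1,\dots,z_k)$ with $\prod_jw(x_j,z_j)\ge\lceil K\rceil$. The support is $\Theta$, and $|\Theta|\le e^{k\Lambda}$.

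For a sum model, call $(z_1,\dots,z_k,y)$ a *token* of the batch if $y$ is an integer with $0\le y<\prod_jw(x_j,z_j)$. All batches together have $Z^k$ tokens, and each batch in $\Theta$ has at least $K$. If $K<2$, take all tokens as witnesses.

Otherwise choose an integer $b\ge0$ with $K/4<2^b\le K/2$. Draw $J=kn+2$ independent random affine maps $\phi_a$ from the binary encodings of tokens to $\{0,1\}^b$. A witness is an index $a$ together with a token that $\phi_a$ sends to zero.

By pairwise independence and Chebyshev's inequality, one map leaves a given batch of $\Theta$ without a witness with probability at most $1/2$. So all batches in $\Theta$ have witnesses with probability at least $3/4$. The expected total number of witnesses is at most $4JZ^k/K$, so the total is at most $8Je^{k\Lambda}$ with probability at least $1/2$. Fix maps with both properties. ∎

The second lemma turns guarantees for all data distributions into a pointwise bound.

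**Lemma 2.** *Let $p_m$ have size $s$. Suppose that for every distribution $p$ on its support, some autoregressive model $q$ of size at most $t$ has $\mathrm E_p\ln(p_m/q)\le\Delta$. Then some autoregressive model $\bar q$ of size $\mathrm{poly}(s,t,1/\varepsilon)$ satisfies $\bar q\ge e^{-\Delta-\varepsilon}p_m$. The same holds with autoregressive models replaced by the circuits of statement (G).*

*Proof.* There are finitely many such $q$. By the minimax theorem, there is a distribution over them with $\mathrm E_q\ln(p_m(x)/q(x))\le\Delta$ for every $x$ in the support. These logarithms lie in $[-2s,tn]$. By Hoeffding's inequality and a union bound over $x$, some polynomially long list of models has average at most $\Delta+\varepsilon/2$ for every such $x$.

The arithmetic mean of these models is at least their geometric mean, and hence at least $e^{-\Delta-\varepsilon/2}p_m$. For autoregressive models, the prefix marginals of the mean are averages of computable marginals. Its conditional probabilities are ratios of these, and lie in $[2^{-t},1-2^{-t}]$. Rounding them to polynomially many bits loses at most a factor $e^{\varepsilon/2}$. For the circuits of (G), round the mean itself downwards. ∎

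The third lemma replaces many refuting circuits by one.

**Lemma 3.** *Suppose there are polynomials $\kappa(s)$ and $t(s)$ with the following property. For every sparse model of size $s$ with support $S$, some circuit of size at most $t$ accepts all of $S^\kappa$ and rejects at least a $1/t$ fraction of $\{0,1\}^{n\kappa}$. Then (B) holds.*

*Proof.* Call the elements of $\{0,1\}^{n\kappa}$ blocks. Circuits of size at most $t$ have descriptions of $b=\mathrm{poly}(t)$ bits. By Hoeffding's inequality and a union bound, there is a list of $\mathrm{poly}(t)$ blocks on which the rejection frequency of every such circuit is within $1/(4t)$ of its rejection probability.

Define a model on tuples of $J=2t(b+1)$ blocks. A witness is a description of a circuit that accepts all $J$ blocks and rejects at least a $3/(4t)$ fraction of the list. Such a circuit rejects at least a $1/(2t)$ fraction of all blocks. A uniform tuple therefore has at most $2^b(1-1/(2t))^J\le1/2$ witnesses on average.

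This model is sparse under either type, has size $\mathrm{poly}(s)$, and depends only on $n$ and $s$. Its support contains $S^{\kappa J}$ for every sparse model of size $s$. Apply the hypothesis to this new model, and take the resulting circuit as advice. The circuit accepts every sample drawn from any such $S$, and it rejects uniform samples with probability at least $1/\mathrm{poly}(s)$. Run it on polynomially many independent samples, and accept if it always accepts. ∎

### A.3 Proof of Theorem 2

**(B) implies (A).** Let $p_m$ attain the minimum $L^\star$ in (2), which we may assume finite. It is used only in the analysis. Take $k=C(s/\varepsilon)^3$ for a large integer constant $C$, and apply Lemma 1 with $\Lambda=L^\star+\varepsilon/2$. By Hoeffding's inequality, a data batch lies outside $\Theta$ with probability at most $e^{-k\varepsilon^2/(8s^2)}$.

Let $\ell$ be any pattern with $\rho(\ell)>L^\star+\varepsilon$. Define a model on pairs $(A,Y)$. A witness is a batch $X$ together with one of its witnesses from Lemma 1, such that $AX$ agrees with $Y$ in the kept entries. Each $X$ agrees with a fraction $e^{-k\rho(\ell)}$ of all pairs. The partition function, divided by the number of pairs, is therefore at most

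$$8(kn+2)e^{-k\varepsilon/2}\le1/2.$$

So this model is sparse. Its size is at most some $s'=\mathrm{poly}(k,s)$ that does not depend on $p_m$ or $\ell$. Every sketch of a batch in $\Theta$ lies in its support.

The algorithm of (B), with parameter $s'$, uses $T=\mathrm{poly}(s')$ samples. It accepts $T$ independent sketches with probability at least

$$2/3-Te^{-k\varepsilon^2/(8s^2)}\ge1/2,$$

and it accepts noise with probability at most $1/3$.

Let $h(\ell,u)$ run this algorithm with $u$ in a uniformly random position, fresh sketches before it and fresh noise after it. By telescoping, $\mathrm{adv}(\ell)\ge\gamma:=1/(6T)$ whenever $\rho(\ell)>L^\star+\varepsilon$. Hence $\rho^\star\le L^\star+\varepsilon$.

Since $T$ is polynomial in $k$, the condition on $k$ in Theorem 1 holds for large $C$. We obtain $\mathrm E\,L(q)\le L^\star+2\varepsilon$, and it remains to halve $\varepsilon$.

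**(A) implies (B).** Use $\varepsilon=1/10$. A sparse model has $p_m\ge2^{1-n}$ on its support. For data concentrated there, $\mathrm E\,L(q)\le n\ln2-0.59$. Since $L\ge0$, Markov's inequality gives $L(q)\le n\ln2-0.4$ with probability at least $0.19/n$. For uniform data, every $q$ has $L(q)\ge n\ln2$.

Run the estimator $O(n)$ times. Estimate each loss to within $0.1$ on fresh data, which is possible because $-\ln q$ is polynomially bounded. Accept if some estimate is below $n\ln2-0.2$. Neither this reduction nor the previous one adds advice.

**(A) implies (C).** For each data distribution, some output of the estimator is at least as good as its expectation. Apply (A) with accuracy $\varepsilon/2$, and then Lemma 2 with accuracy $\varepsilon/2$.

**(C) implies (D).** For a sparse model, take $q\ge\frac34p_m$ and accept $x$ if $q(x)\ge3/(4Z)$. The whole support is accepted. At most $4Z/3\le\frac23\,2^n$ points are accepted in all.

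**(D) implies (B).** This is Lemma 3 with $\kappa=1$. ∎

### A.4 Proof of Theorem 3

Statement (A) implies (E) and (G), and Lemma 2 shows that (E) implies (F). It remains to derive the hypothesis of Lemma 3 from (F), and from (G).

Take a sparse sum model of size $s$, with support $S$. We may assume it uses only AND and NOT gates. Introduce a bit for each input and each gate. Assign the penalty $ab-2ac-2bc+3c$ to a gate $c=a\wedge b$, the penalty $(a+c-1)^2$ to a gate $c=\neg a$, and the penalty $1-c$ to the output bit $c$.

The total penalty $\Pi$ takes nonnegative integer values. It vanishes on exactly $Z$ assignments, one for each pair $(x,z)$ with $w(x,z)=1$. The weights $2^{-(s+2)\Pi}$ therefore sum to at most

$$Z+1/4\le\tfrac58\,2^n.$$

Take $\kappa$ independent copies of this distribution, and order the variables so that the $\kappa$ copies of $x$ come first. The coefficients are $O(s^2)$, so for large enough $\kappa=\mathrm{poly}(s)$ this is an Ising model on at most $\kappa s$ bits. Its marginal on the first $n\kappa$ bits gives every element of $S^\kappa$ probability at least $(8/5)^\kappa2^{-n\kappa}$.

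Under (F), let $q$ be the corresponding prefix marginal of the autoregressive model. Under (G), obtain $q$ from Lemma 2. In both cases $q$ is computed by a polynomial-size circuit and sums to at most one. On $S^\kappa$ it satisfies

$$q\ge(8/5)^\kappa\,e^{-O((\kappa s)^{1-\alpha})}\,2^{-n\kappa}\ge2\cdot2^{-n\kappa},$$

provided that $\kappa$ is also at least a large multiple of $s^{1/\alpha}$. The circuit that accepts when $q\ge2\cdot2^{-n\kappa}$ accepts $S^\kappa$ and rejects at least half of all blocks. ∎

### A.5 Proof of Theorem 4

The main step shows that (C) also handles partition functions that depend on an input. It combines the designs of Nisan and Wigderson (1994) with fixed random shifts, as used by Lautemann (1983). Enforcing a known average over a batch of instances goes back to Feigenbaum and Fortnow (1993).

**Lemma 4 (Conditional normalization).** *Assume (C) for sum models. Let a circuit of size $s$ compute integers $0\le v(x,z)<2^s$ with $Z(x)=\sum_zv(x,z)\ge1$ for all $x$. Put $\pi(z\mid x)=v(x,z)/Z(x)$. Then some conditional autoregressive model of size $\mathrm{poly}(s/\varepsilon)$ satisfies*

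$$\mathrm E_x\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,q(\cdot\mid x)\big)\le\varepsilon$$

*for uniform $x$.*

*Proof.* Let $k=16s^2n^2/\varepsilon^2$. There are sets $I_1,\dots,I_k\subseteq\{1,\dots,d\}$ with

$$d\le2n^2,\qquad |I_j|=n,\qquad |I_i\cap I_j|\le\log_2k\quad(i\ne j).$$

If $n\le\log_2k$, take them all equal. Otherwise take a prime field with between $n$ and $2n$ elements, and use the graphs, over $n$ fixed points, of $k$ distinct polynomials of degree at most $\log_2k$.

For a seed $\sigma\in\{0,1\}^d$ and shifts $\xi_j\in\{0,1\}^n$, put $x_j(\sigma)=\sigma|_{I_j}\oplus\xi_j$. Let $\mu=\mathrm E_x\ln Z(x)$.

For fixed $\sigma$ and random shifts, the $x_j(\sigma)$ are independent and uniform. Since $0\le\ln Z(x)\le2s$, Hoeffding's inequality shows that

$$\sum_j\ln Z(x_j(\sigma))\le k(\mu+\varepsilon/2)\tag{8}$$

fails with probability at most $e^{-k\varepsilon^2/(8s^2)}=e^{-2n^2}<2^{-d}$. Fix shifts for which (8) holds for every $\sigma$.

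Let $p_m$ be the model on $(\sigma,z_1,\dots,z_k)$, without hidden variables, with weight $\prod_jv(x_j(\sigma),z_j)$. By (8), its partition function $Z_*$ is at most $2^de^{k(\mu+\varepsilon/2)}$.

Let $p$ be the distribution that draws $\sigma$ uniformly and then draws each $z_j$ independently from $\pi(\cdot\mid x_j(\sigma))$. Under $p$, each $x_j(\sigma)$ is uniform. Hence

$$\mathrm{KL}(p\|p_m)=\ln Z_*-d\ln2-k\mu\le k\varepsilon/2 .$$

By (C), there is an autoregressive model $q\ge p_m/2$ of size $\mathrm{poly}(s/\varepsilon)$. It satisfies $\mathrm{KL}(p\|q)\le k\varepsilon/2+\ln2\le k\varepsilon$. By the chain rule, there is an index $j$ with

$$\mathrm E_p\,\mathrm{KL}\big(\pi(\cdot\mid x_j(\sigma))\,\|\,q(\cdot\mid\sigma,z_{<j})\big)\le\varepsilon.\tag{9}$$

The pair $(\sigma,z_{<j})$ can be generated in three stages.

1. Draw the bits of $\sigma$ outside $I_j$.
2. For each $i<j$ and each of the at most $k$ assignments to $I_i\cap I_j$, draw $z_i$ independently from the corresponding distribution $\pi(\cdot\mid x_i(\sigma))$, and store it in a table.
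3. Draw the bits in $I_j$, and look up $z_{<j}$ in the tables.

Fix an outcome of the first two stages for which the average in (9) is at most $\varepsilon$. The tables have at most $k^2$ entries, so they can be built into the circuit. On input $x$, set $\sigma|_{I_j}=x\oplus\xi_j$, look up $z_{<j}$, and use $q(\cdot\mid\sigma,z_{<j})$. ∎

**Easiness without errors implies (D), for both types.** The support of a sparse model contains at most half of all points. Take a solver that abstains on at most a quarter of all points, and reject exactly when it reports that there is no witness. This accepts the support and rejects at least a quarter of the points.

**(C) for sum models implies easiness with errors.** Given a 0/1-valued circuit $w$, put

$$v(x,z)=(2/\varepsilon)\,w(x,z)+\mathbf 1\{z=0\}.$$

If $x$ has a witness, a draw from $\pi(\cdot\mid x)$ is a witness with probability at least $1-\varepsilon/2$. Apply Lemma 4 with accuracy $\varepsilon^2/2$. By the inequalities of Pinsker and Jensen, $q(\cdot\mid x)$ is within average total variation $\varepsilon/2$ of $\pi(\cdot\mid x)$.

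Sample from $q$, check the result with $w$, and fix the best sampling coins. The resulting circuit finds a witness whenever there is one, except on at most an $\varepsilon$ fraction of all inputs. Together with the previous paragraph, this proves (b).

**(C) for max models implies easiness without errors.** A sparse sum model is also a sparse max model with the same support. Thus (D) for max models implies (D) for sum models, and the witness finder just constructed is available. Use it with accuracy $\varepsilon/2$.

Let $S$ be the set of inputs that have a witness; we may assume that it is nonempty. The max model defined by $w$ is uniform on $S$. Take $q$ from (C) with accuracy $\varepsilon/2$, and put

$$S^+=\{x:q(x)\ge(1-\varepsilon/2)/|S|\}.$$

Then $S\subseteq S^+$ and $(1-\varepsilon/2)|S^+|\le|S|$, so $|S^+\setminus S|\le(\varepsilon/2)2^n$.

Answer "no" outside $S^+$, answer "yes" when a witness is found, and abstain otherwise. Every answer is correct, and the circuit abstains on at most an $\varepsilon$ fraction of the inputs. This proves (a). ∎
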